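\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm,geometry}

\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{asmp}{Assumptions}[section]
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Product-form series for random walks with drift:\\ existence and a sharp convergence threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider ergodic, non-singular, nearest neighbour random walks in the quadrant with non-zero interior drift. Infinite series of product-forms are usually associated with the absence of steps to the North, North-East and East. We show that, once complex parameters are admitted, the equilibrium distribution of every walk in this class is an absolutely convergent series of product-forms in the interior. The three steps only limit the speed of convergence. For non-decreasing $\omega\ge0$, a remainder $O(e^{-\omega(N)})$ after $N$ terms is attainable whenever $\sum_N\omega(N)/N^2<\infty$. If this sum diverges and one of the three steps is present, a series with such a remainder has finitely many terms. For walks without diagonal steps and with negative phase drift, the same threshold governs expansions in summable eigenvectors of the infinite rate matrix $\bm R$. We also prove an existence theorem in higher dimensions, which covers the stable shortest queue model with any number of identical exponential servers.\\

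\noindent{\bf Keywords}: Random walks; Equilibrium distribution; Product-forms; Compensation approach; Matrix geometric approach; Wolff--Denjoy series.
\end{abstract}

\section{Introduction}
The aim of this work is to determine what the forbidden step condition of the compensation approach is necessary for. Kapodistria and Palmowski \cite{KP} study walks in the quadrant that have no interior steps to the North, North-East and East. Away from the boundary, the equilibrium distribution of such a walk has the form
\begin{equation}\label{series}
\pi_{n,m}=\sum_{k\ge1}c_k\alpha_k^n\beta_k^m .
\end{equation}
They read \eqref{series} as an expansion in eigenvectors of the infinite rate matrix $\bm R$, and they propose truncating it in place of the state space. They regard the absence of the three steps as necessary for an infinite series. Since the eigenvalues of a rate matrix need not be real, we ask which walks admit \eqref{series} with complex parameters, and how small the remainder after $N$ terms can be.

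For ergodic, non-singular, nearest neighbour walks with non-zero interior drift, we obtain the following answers. Let $\omega\ge0$ be non-decreasing and put
\[
I(\omega)=\sum_{N\ge1}\frac{\omega(N)}{N^2}.
\]
\begin{itemize}
\item[i)] If $I(\omega)<\infty$, there is a series \eqref{series}, valid for $n,m\ge1$, with remainder $O(e^{-\omega(N)})$ in $\ell^1$. Each term solves the interior equilibrium equations (Corollary \ref{cor:exist}).
\item[ii)] If $I(\omega)=\infty$ and the walk has an interior step to the North, North-East or East, every series with this remainder is a finite sum (Theorem \ref{thm:rigid}).
\item[iii)] If there are no diagonal steps and $\sum_n\pi_{n,0}x^n$ is not rational, an expansion in summable eigenvectors of $\bm R$, with eigenvalues in the open unit disk and with this remainder, exists if and only if $I(\omega)<\infty$ and the phase has negative drift (Theorem \ref{thm:R}).
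\end{itemize}
For instance, the remainder $e^{-N/\log^2N}$ is attainable throughout this class, whereas an infinite series with remainder $e^{-N/\log N}$ forces the forbidden step condition. These are results on the structure of $\pi$. The coefficients that we construct are integrals of the boundary generating functions, so they do not replace the calculation of those functions.

\subsection{Literature overview}
Infinite series of product-forms originate in the compensation approach \cite{Adan,AWZ}. Under the forbidden step condition and mild non-degeneracy assumptions, \cite[Theorem~2.33]{Adan} gives \eqref{series} away from the origin, with real parameters that tend to zero geometrically. In \cite{Cohen}, the author shows that the corresponding generating functions are meromorphic. The extension to higher dimensions in \cite{Houtum} imposes the forbidden step condition on every pair of coordinates. The method is similarly confined to the degenerate case for reflected Brownian motion, see the survey \cite{Fran}.

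Regarding necessity, the closest work is that of Chen, Boucherie and Goseling \cite{CBG}. They consider absolutely convergent infinite series with parameters in $(0,1)^2$, under a separation condition on the parameters and a homogeneity condition at the boundaries. They show that the terms are pairwise coupled and that the three steps must be absent. We borrow their coupling idea. Result i) shows that their conclusion fails for complex parameters, and result ii) gives the exact speed at which it is recovered. Finite sums do occur in the presence of the three steps, see \cite{AD,CBGfin}.

Regarding the matrix $\bm R$, the authors of \cite{RT} relate its summable eigenvectors to a quadratic eigenvalue problem, and the authors of \cite{KST} exhibit a continuum of such eigenvectors for the tandem Jackson network. Apart from finite sums, we know of no earlier expansion of the equilibrium vector in a series of eigenvectors for a walk with one of the three steps.

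Two further ingredients come from elsewhere. Integral representations of $\pi$ along the kernel curve go back to Malyshev \cite{Mal}. The replacement of a contour integral by an absolutely convergent series is due to Wolff \cite{Wolff}, and the condition $I(\omega)=\infty$ is Sibilev's uniqueness criterion for such series \cite{Sib}, which completes work of Denjoy, Carleman, Beurling and Leont'eva.

\subsection{Background: finite phases}
For an ergodic Quasi-Birth-Death (QBD) process with finitely many phases, the equilibrium vectors of the levels satisfy $\bm\pi_n=\bm\pi_1\bm R^{n-1}$, see \cite{LR,Neuts}. If $\bm R$ is diagonalisable, then $\bm\pi_n=\sum_k\alpha_k^{n-1}\bm p_k$ with $\bm p_k\bm R=\alpha_k\bm p_k$. The $\alpha_k$ are complex in general, and the expansion is unique because distinct geometric sequences are linearly independent. For infinitely many complex geometric sequences, this independence is guaranteed only if the coefficients decrease fast enough. This is the source of the threshold.\\

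The rest of the paper is arranged as follows. Section \ref{sec:model} describes the model and Section \ref{sec:tools} collects two results on series of geometric terms. We construct the series in Section \ref{sec:exist} and prove the converse in Section \ref{sec:rigid}. Section \ref{sec:R} treats the matrix $\bm R$, Section \ref{sec:ex} contains examples, and Section \ref{sec:concl} concludes.

\section{Model description}\label{sec:model}
We consider a continuous time Markov chain on $\mathbb Z_+^2$ with steps $(s,t)\in\{-1,0,1\}^2$. The rates are $q_{s,t}$ in the interior, $h_{s,t}$ on the horizontal axis, $v_{s,t}$ on the vertical axis and $r_{s,t}$ at the origin. We define the entries with index $(0,0)$ so that each of the four families sums to zero, and we write $q=-q_{0,0}$. The interior drift is $(M_x,M_y)=\sum q_{s,t}(s,t)$. The following assumptions apply to all statements about the quadrant.

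\begin{asmp}\label{as}
\begin{itemize}
\item[i)] The chain is irreducible and ergodic, with equilibrium distribution $\pi$.
\item[ii)] $(M_x,M_y)\neq(0,0)$.
\item[iii)] The walk is non-singular: each of $s=1$, $s=-1$, $t=1$, $t=-1$ occurs among the interior steps, and these steps do not lie on one line through the origin.
\end{itemize}
\end{asmp}

A product-form $\alpha^n\beta^m$ solves the interior equilibrium equations when
\[
K(\alpha,\beta):=\sum_{s,t}q_{s,t}\alpha^{1-s}\beta^{1-t}=0 .
\]
We use three known consequences of Assumptions \ref{as}, see \cite[Theorem~1.2.1, Lemmas~2.3.2 and~2.3.10]{FIM}. First, $\min(M_x,M_y)<0$. Second, $K$ is irreducible and has degree two in each variable. Third, the curve $K=0$ has genus one unless all interior steps lie in one of the four half-planes $\pm s\pm t\ge0$.

\begin{defn}\label{def}
Let $n_0\ge1$. A product-form series on $\{n,m\ge n_0\}$ is a finite or infinite representation \eqref{series} on this set, with complex $c_k\ne0$ and distinct complex pairs $(\alpha_k,\beta_k)$, $0<|\alpha_k|,|\beta_k|<1$, whose remainders
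\[
\tau_N=\sum_{k>N}\ \sum_{n,m\ge n_0}|c_k\alpha_k^n\beta_k^m|,\qquad N\ge0,
\]
are finite.
\end{defn}
Deleting zero terms does not increase $\tau_N$, and neither does merging terms with equal parameters at their first occurrence. Throughout, $\omega:\mathbb Z_+\to[0,\infty)$ is non-decreasing. By Cauchy condensation, $I(\omega)<\infty$ if and only if $\sum_j2^{-j}\omega(2^j)<\infty$. This property is unchanged if $\omega(N)$ is replaced by $\omega(\lfloor N/2\rfloor)$ or by $\omega(J(N+1))$, for a fixed integer $J\ge1$.

\subsection{Functional equation}
Let $S(x,y)=\sum q_{s,t}x^sy^t$, and define $H$, $V$ and $Z$ in the same way from $h$, $v$ and $r$. Put
\[
U(x,y)=\sum_{n,m\ge1}\pi_{n,m}x^ny^m,\qquad U_1(x)=\sum_{n\ge1}\pi_{n,0}x^n,\qquad U_2(y)=\sum_{m\ge1}\pi_{0,m}y^m .
\]
The equilibrium equations read
\begin{equation}\label{funct}
S(x,y)U(x,y)+H(x,y)U_1(x)+B(x,y)=0,\qquad B:=VU_2+Z\pi_{0,0}.
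\end{equation}
Note that $\operatorname{Re}S(x,y)\le S(|x|,|y|)$. The non-zero polynomials $xH$ and $yV$ have degree at most one in $y$ and in $x$, respectively, so both are coprime to the irreducible polynomial $xyS$. The next property is classical. We include a proof that uses only Assumptions \ref{as}.

\begin{prop}\label{prop:exp}
There is $\sigma_0>1$ such that $\sum_{n,m}\pi_{n,m}\sigma_0^{n+m}<\infty$.
\end{prop}
\begin{proof}
A power series with non-negative summable coefficients that continues meromorphically to the point $1$ cannot have a pole there. By Pringsheim's theorem, its radius of convergence then exceeds one. We apply this four times.

By symmetry, assume $M_x<0$, so that $S(x,1)<0$ for $1<x<1+\delta$. For $1\le|x|<1+\delta$ and $|y|=1$ we have $\operatorname{Re}S(x,y)<0$, except at the finitely many points where $x^sy^t=1$ for all steps. Hence, in a small punctured disk around $1$, the open set of those $x$ for which $\operatorname{Re}S(x,\cdot)<0$ on the unit circle contains all points with $|x|\ge1$. On this set $yS(x,y)$ has exactly one root $Y(x)$ in the unit disk, and $-B(x,Y(x))/H(x,Y(x))$ continues $U_1$ to the whole punctured disk. The numerator is bounded. By coprimality, $|H(x,Y(x))|$ is bounded below by the modulus of a non-zero polynomial in $x$. Thus $U_1$ is meromorphic at $1$, and hence holomorphic there.

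Next, let $X(y)$ be the holomorphic solution of $S(X(y),y)=0$ with $X(1)=1$. By the above, $|X(y)|\le1$ for $y$ on an arc of the unit circle around $1$. On this arc $VU_2=-HU_1-Z\pi_{0,0}$ at $(X(y),y)$. The right side is holomorphic at $y=1$ and $V(X(y),y)\not\equiv0$, so $U_2$ is meromorphic at $1$. By \eqref{funct}, so are $U(x,1)$ and $U(1,y)$. Both marginals therefore have an exponential moment, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{QBD structure}
We take $n$ as the level and $m$ as the phase, and write $\bm\pi_n=(\pi_{n,0},\pi_{n,1},\ldots)$. Let $\bm A_1,\bm A_0,\bm A_{-1}$ be the blocks of the generator from a level $n\ge1$ to the levels $n+1$, $n$, $n-1$. Let $\bm N$ record the expected sojourn times in such a level before the first visit to the level below. Then $\bm R=\bm A_1\bm N$, $\bm\pi_{n+1}=\bm\pi_n\bm R$ for $n\ge1$, and the first passage matrix $\bm G=\bm N\bm A_{-1}$ is substochastic, see \cite{LR,RT}. Matrices act on row vectors in the complex space $\ell^1$.

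\section{Series of geometric terms: Related work}\label{sec:tools}
The two results of this section are versions of the two halves of Sibilev's theorem \cite{Sib}, and we claim no novelty for them. We give proofs because we need them in terms of remainders, and the first one for vector-valued functions.

\subsection{Wolff's construction}
\begin{prop}\label{prop:sample}
If $I(\omega)<\infty$, there are points $|z_k|\le1$ and polynomials $w_k$ with
\[
\sum_{k>N}\ \sup_{|z|\le1/2}|w_k(z)|=O(e^{-\omega(N)}),\qquad f(z)=\sum_{k\ge1}w_k(z)f(z_k),\quad|z|\le\tfrac12,
\]
for every function $f$ with values in a Banach space that is holomorphic near the closed unit disk.
\end{prop}
\begin{proof}
For a sequence $\mu=(\mu_l)_{l\ge0}$ put $|\mu|_r=\sup_l|\mu_l|r^{-l}$, and suppose $|\mu|_r\le b$. Give each of the $L$ solutions of $\zeta^L=r^L$ the weight $w_\zeta=L^{-1}\sum_{l<L}\mu_l\zeta^{-l}$. Then $|w_\zeta|\le b$, and $\nu_l:=\sum_\zeta w_\zeta\zeta^l=\mu_{l'}r^{l-l'}$ with $l'=l\bmod L$. So $\nu_l=\mu_l$ for $l<L$, and $|\nu|_r\le b$. Therefore
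\begin{equation}\label{stage}
|\mu-\nu|_{r'}\le2b\,(r/r')^L,\qquad r'>r .
\end{equation}

Let $\delta_j=2^{-j}(\omega(2^{j+2})+2)$ and choose $j_0$ with $\sum_{j\ge j_0}\delta_j\le\log2$. Put $r_{j_0}=1/2$ and $r_{j+1}=r_je^{\delta_j}\le1$. Start from $\mu_l=z^l$ and $b_{j_0}=1$. At stage $j\ge j_0$, apply the above step with $L=2^j$, $r=r_j$, $r'=r_{j+1}$, and replace $\mu$ by $\mu-\nu$. By \eqref{stage} we may take $b_{j+1}=2e^{-2}e^{-\omega(2^{j+2})}b_j$.

The total absolute weight of stage $j$ is at most $2^jb_j$. Since $4e^{-2}<1$, the stages after $j$ have total absolute weight $O(e^{-\omega(2^{j+2})})$. The stages up to $j$ use fewer than $2^{j+1}$ points. Listing the points stage by stage thus gives the remainder bound for $2^{j+1}\le N<2^{j+2}$. As $b_j\to0$, we have $z^l=\sum_kw_k(z)z_k^l$ for all $l$, and the identity for $f$ follows by summing its Taylor series.
\end{proof}

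\subsection{Uniqueness}
\begin{prop}\label{prop:unique}
Let the points $|z_k|\le1$ be distinct, and let $\sum_{k>N}|c_k|=O(e^{-\omega(N)})$ with $I(\omega)=\infty$. If $\sum_kc_kz_k^n=0$ for all $n\ge0$, then all $c_k$ vanish.
\end{prop}
\begin{proof}
We use the length--area principle. Let $D=\{|z|<2\}$, and write $|A|$ for the area of a set $A$. The series $f(z)=\sum c_k/(z-z_k)$ converges in $L^1(D)$ and vanishes for $|z|>1$. Suppose that some $c_k\ne0$. The distribution $\bar\partial f$ is a non-zero multiple of $\sum c_k\delta_{z_k}$, so $|f|>\delta$ on a set of positive area, for some $\delta>0$.

Put $\lambda_j=\omega(2^j)/2$, $\ell_j=\lambda_j-\lambda_{j-1}-2$ and $\mathcal J=\{j\ge1:\ell_j>0\}$. Since $\sum2^{-j}\lambda_j=\infty$, summation by parts gives
\begin{equation}\label{div}
\sum_{j\in\mathcal J}2^{-j}\ell_j=\infty .
\end{equation}
Let $f_j$ be the sum of the first $2^j$ terms of $f$. By Markov's inequality, $X_j=\{z\in D:|f-f_j|>e^{-\lambda_j}\}$ has area $O(e^{-\lambda_j})$. This is summable over $\mathcal J$, along which $\lambda_j$ increases by more than two at a time. For $j\in\mathcal J$ let
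\[
A_j=\{z\in D:\ 1-\lambda_j<\log|f_j(z)|<-1-\lambda_{j-1}\}.
\]
On $A_j\setminus X_j$ we have $e^{-\lambda_j}<|f|<e^{-\lambda_{j-1}}$. These sets are therefore disjoint, and $\sum_{\mathcal J}|A_j|<\infty$.

Let $g_j$ be $(\log|f_j|+\lambda_j-1)/\ell_j$ truncated to $[0,1]$, which is a Lipschitz function on $D$. For large $j\in\mathcal J$ and outside $X_j$, it equals $0$ where $|z|>1$ and $1$ where $|f|>\delta$. The Poincar\'e inequality gives $\int_D|\nabla g_j|\ge c>0$. On the other hand, $f_j$ takes each value at most $2^j$ times, so a change of variables yields
\[
\int_D|\nabla g_j|^2=\ell_j^{-2}\int_{A_j}|f_j'/f_j|^2\le2\pi\,2^j/\ell_j .
\]
By the Cauchy--Schwarz inequality, $c^2\,2^{-j}\ell_j\le2\pi|A_j|$. This contradicts \eqref{div}.
\end{proof}

\section{Existence of the series}\label{sec:exist}
The construction works in any dimension $d\ge2$. We write $\alpha^n=\prod_i\alpha_i^{n_i}$ and $\bm1=(1,\ldots,1)$, and we extend Definition \ref{def} in the obvious way.

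\begin{thm}\label{thm:exist}
Consider an ergodic chain on $\mathbb Z_+^d$ with steps in $\{-1,0,1\}^d$ and with constant rates $q_s$ on $\{n\ge\bm1\}$, where $\sum_sq_s=0$. Suppose that every coordinate is increased by some interior step, that the drift $M=\sum_sq_ss$ has a negative component, and that $\sum_n\pi_n\sigma_0^{n_1+\cdots+n_d}<\infty$ for some $\sigma_0>1$. If $I(\omega)<\infty$, then $\pi$ has a product-form series on $\{n\ge\bm1\}$ with
\[
\tau_{N^{d-1}}=O(e^{-\omega(N)}),
\]
all of whose parameters satisfy $\kappa(\alpha):=\sum_sq_s\alpha^{-s}=0$.
\end{thm}
\begin{proof}
{\bf Step 1: an integral of product-forms.} Choose $\theta\in(0,\infty)^d$ with $\theta\cdot M<0$, and put $\rho_i=e^{-\varepsilon\theta_i}$. For small $\varepsilon>0$ we have $\kappa(\rho)<0$ and $\sum_n\pi_n\rho^{-n}<\infty$. On the torus $|\alpha_i|=\rho_i$, $1\le i\le d$, we have $\operatorname{Re}\kappa\le\kappa(\rho)<0$.

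Define $u$ on $\mathbb Z^d$ by $u(n)=\pi_n$ for $n\ge\bm1$ and $u(n)=0$ otherwise, and let $g(n)=\sum_sq_su(n-s)$. Then $g$ vanishes outside $\mathbb Z_+^d$. By the equilibrium equations, it also vanishes where all $n_i\ge2$. Partitioning its support gives $g=g_1+\cdots+g_d$, with $g_i$ supported where $n_i\in\{0,1\}$. With $\hat g(\alpha)=\sum_ng(n)\alpha^{-n}$ we have $\hat g=\kappa\hat u$ on the torus, and hence
\[
u(n)=\sum_{i=1}^d\frac1{(2\pi\ii)^d}\oint\frac{\alpha_i\hat g_i(\alpha)}{\alpha_i\kappa(\alpha)}\,\alpha^{n-\bm1}\dd\alpha .
\]
In the $i$-th term, fix the vector $\alpha'$ of the variables other than $\alpha_i$. The numerator and the denominator are polynomials in $\alpha_i$. By the argument principle, the denominator has exactly one zero $\phi_i(\alpha')$ in $|\alpha_i|<\rho_i$. This zero is simple, and it is holomorphic in $\alpha'$ near the $(d-1)$-dimensional torus $\mathbb T_i$ on which $\alpha'$ varies. Let $\Phi_i(\alpha')\in\mathbb C^d$ be obtained by inserting $\phi_i(\alpha')$ as the $i$-th coordinate. Taking residues, we find finite complex measures $\mu_i$ such that
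\begin{equation}\label{integral}
\pi_n=\sum_{i=1}^d\int_{\mathbb T_i}\Phi_i(\alpha')^{n-\bm1}\,\mu_i(\mathrm d\alpha'),\qquad n\ge\bm1 .
\end{equation}

{\bf Step 2: from the integral to a series.} Choose $\eta>0$ and $\rho_*<1$ such that, on the $3\eta$-neighbourhood of $\mathbb T_i$ in the maximum norm, the coordinates of $\alpha'$ do not vanish and $\Phi_i$ is holomorphic with all coordinates bounded by $\rho_*$. Partition the tori into Borel pieces of diameter less than $\eta/4$, say $J$ pieces in total. The number $J$ does not depend on $\omega$. Take $z_k$ and $w_k$ from Proposition \ref{prop:sample} for $\tilde\omega(L)=\omega(J(L+1))$.

For a piece of $\mathbb T_i$, choose a centre $a$ within distance $\eta/4$ of it. The piece lies in the polydisk of radius $\eta/2$ around $a$. Apply Proposition \ref{prop:sample} to $z\mapsto\Phi_i(a+\eta z)^{n-\bm1}$ in each of the $d-1$ variables, and integrate over the piece. Its contribution to \eqref{integral} becomes
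\[
\sum_{k_1,\ldots,k_{d-1}\ge1}c_{k_1,\ldots,k_{d-1}}\,\Phi_i\big(a+\eta(z_{k_1},\ldots,z_{k_{d-1}})\big)^{n-\bm1},\qquad
|c_{k_1,\ldots,k_{d-1}}|\le\|\mu_i\|\prod_j\sup_{|z|\le1/2}|w_{k_j}(z)|,
\]
with coefficients that do not depend on $n$. The function $\phi_i$ vanishes only where the constant term of $\alpha_i\kappa$ does. That term is a non-zero Laurent polynomial in $\alpha'$, because some step has $s_i=1$. So for almost every choice of $a$, none of the countably many parameters is zero.

Each term has $\ell^1$ norm at most $(1-\rho_*)^{-d}$ times the modulus of its coefficient. Order the terms of all pieces by $\max_jk_j$. After the first $JL^{d-1}$ terms the remainder is $O(e^{-\tilde\omega(L)})$. For $L=\lfloor N/J\rfloor$ we have $JL^{d-1}\le N^{d-1}$ and $\tilde\omega(L)\ge\omega(N)$, which proves the theorem.
\end{proof}

In the quadrant, the hypotheses follow from Assumptions \ref{as} and Proposition \ref{prop:exp}.

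\begin{cor}\label{cor:exist}
Under Assumptions \ref{as}, if $I(\omega)<\infty$, then $\pi$ has a product-form series on $\{n,m\ge1\}$ with $\tau_N=O(e^{-\omega(N)})$ and $K(\alpha_k,\beta_k)=0$ for all $k$.
\end{cor}

\section{The role of the forbidden steps}\label{sec:rigid}
We now show that a faster series must have the coupled structure produced by the compensation approach, and that this structure is finite in the presence of one of the three steps. We first eliminate the boundary probabilities.

Let $q_t(\alpha)=\sum_sq_{s,t}\alpha^{1-s}$ and $h_t(\alpha)=\sum_sh_{s,t}\alpha^{1-s}$. The polynomials $q_1$, $q_{-1}$ and $h_0$ are non-zero. Let $E$ be the forward shift on sequences, and let $\pi^{(m)}=(\pi_{n,m})_{n\ge1}$. The equilibrium equations at the levels $n\ge2$ are
\begin{equation}\label{rows}
\begin{aligned}
h_0(E)\pi^{(0)}+q_{-1}(E)\pi^{(1)}&=0,\\
h_1(E)\pi^{(0)}+q_0(E)\pi^{(1)}+q_{-1}(E)\pi^{(2)}&=0,\\
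q_1(E)\pi^{(m-1)}+q_0(E)\pi^{(m)}+q_{-1}(E)\pi^{(m+1)}&=0,\qquad m\ge2 .
\end{aligned}
\end{equation}
By elimination, every solution of \eqref{rows} satisfies
\begin{equation}\label{elim}
F_m(E)\pi^{(m)}+G_m(E)\pi^{(m+1)}=0,\qquad m\ge1,
\end{equation}
where $(F_1,G_1)=(h_0q_0-h_1q_{-1},\,h_0q_{-1})$ and $(F_{m+1},G_{m+1})=(F_mq_0-G_mq_1,\,F_mq_{-1})$. By induction $(F_m,G_m)\ne(0,0)$. Hence
\[
W_m(\alpha,\beta)=F_m(\alpha)+G_m(\alpha)\beta
\]
is coprime to $K$, and has only finitely many zeros on the curve $K=0$. Exchanging the coordinates gives a polynomial $\widetilde W_m(\alpha,\beta)=\widetilde F_m(\beta)+\widetilde G_m(\beta)\alpha$ with the same property.

Consider the graph on the set $\{K=0,\ 0<|\alpha|,|\beta|<1\}$ in which two distinct points are joined if they have the same $\alpha$ or the same $\beta$. Each point has at most one neighbour of each kind, so the two kinds of edges alternate along a path.

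\begin{prop}\label{prop:graph}
If $q_{0,1}+q_{1,1}+q_{1,0}>0$, this graph contains no cycle and no infinite path.
\end{prop}
\begin{proof}
Suppose that $(\alpha_j,\beta_j)$, $1\le j\le2L$, form a cycle. The function $u(n,m)=\sum_j(-1)^j\alpha_j^n\beta_j^m$ vanishes on both axes and tends to zero at infinity. For $n,m\ge1$ it equals the average of the values $u(n-s,m-t)$, $(s,t)\ne(0,0)$, with weights $q_{s,t}/q$. A positive maximum of $|u|$ would propagate to an axis along a step with $s=1$. Hence $u=0$, contrary to the linear independence of finitely many distinct product-forms.

Now suppose that there is an infinite path. Let $\xi$ and $\eta$ be the involutions of the curve that keep $\alpha$, respectively $\beta$, and exchange the two roots in the other variable. Every second point of the path belongs to one infinite forward orbit of $T=\eta\xi$ or of $T^{-1}$, and this orbit stays in the unit bidisk. There are two cases.

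{\bf Case 1: the steps lie in a half-plane $\epsilon s+\epsilon't\ge0$, with $\epsilon,\epsilon'=\pm1$.} By hypothesis $(\epsilon,\epsilon')\ne(-1,-1)$. With $X=\alpha^\epsilon$, $Y=\beta^{\epsilon'}$ and $\tilde q_{s,t}=q_{\epsilon s,\epsilon't}$, the curve is the irreducible conic
\[
\tilde q_{-1,1}X^2-qXY+\tilde q_{1,-1}Y^2+\tilde q_{0,1}X+\tilde q_{1,0}Y+\tilde q_{1,1}=0 .
\]
Non-singularity gives $\tilde q_{-1,1},\tilde q_{1,-1}>0$ and $q>\tilde q_{-1,1}+\tilde q_{1,-1}$. After a translation the conic is therefore $(X-\lambda_1Y)(X-\lambda_2Y)=C$, with $0<\lambda_1<\lambda_2$ and $C\ne0$. In these coordinates both involutions are linear and exchange the two asymptotes. Their composition acts on the asymptotes with the eigenvalues $\lambda_2/\lambda_1$ and $\lambda_1/\lambda_2$. A point of the conic has a non-zero component along each asymptote, so $|X|$ and $|Y|$ both tend to infinity along its orbit, in either direction. Since $X=\alpha$ or $Y=\beta$ before the translation, this is a contradiction.

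{\bf Case 2: the steps lie in none of these half-planes.} The closure of the curve in $\mathbb P^1\times\mathbb P^1$ has bidegree $(2,2)$ and genus one, so it is a smooth complex torus. The involutions have rational quotients and thus the form $w\mapsto\mathrm{const}-w$. Hence $T$ is a translation, and it has infinite order. The closure of its forward iterates is an infinite closed subgroup $\mathcal G$, which is the same for $T^{-1}$.

By non-singularity, the steps now lie in no closed half-plane through the origin. So $\kappa=K/(\alpha\beta)$ is strictly convex in $(\log\alpha,\log\beta)\in\mathbb R^2$ and tends to infinity at infinity. It takes negative values because the drift is non-zero. Consequently $\mathcal O=\{K=0,\ \alpha,\beta>0\}$ is a smooth Jordan curve. It is invariant under $\xi$ and $\eta$, since the product of the two roots is positive. Thus $\mathcal O$ contains a coset of $\mathcal G$. Such a coset contains a circle, so it equals $\mathcal O$. The closure of our orbit is then a translate of $\mathcal O$ that lies in the closed unit bidisk.

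An open half-plane is not contained in a quadrant. Near $(1,1)$ we can therefore find $\rho_1,\rho_2>0$ with $\kappa(\rho_1,\rho_2)<0$ and $\max(\rho_1,\rho_2)>1$, say $\rho_1>1$. For $|\alpha|=\rho_1$ there is a unique root $\phi(\alpha)$ of $K(\alpha,\cdot)$ in $|\beta|<\rho_2$, as in Section \ref{sec:exist}, and $\phi(\rho_1)>0$. The loop $\mathcal L=\{(\alpha,\phi(\alpha)):|\alpha|=\rho_1\}$ meets $\mathcal O$ only at $\alpha=\rho_1$. The intersection is transversal, because in the local coordinate $\alpha$ the two curves have imaginary and real tangents. Their intersection number is thus $\pm1$, and so every translate of $\mathcal O$ meets $\mathcal L$. But $\mathcal L$ lies outside the closed unit bidisk, a contradiction.
\end{proof}

\begin{thm}\label{thm:rigid}
Under Assumptions \ref{as}, let $q_{0,1}+q_{1,1}+q_{1,0}>0$ and $I(\omega)=\infty$. Then, for every $n_0\ge1$, a product-form series on $\{n,m\ge n_0\}$ with $\tau_N=O(e^{-\omega(N)})$ has finitely many terms.
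\end{thm}
\begin{proof}
Put $b_k=c_k(\alpha_k\beta_k)^{n_0}$, so that $\sum_{k>N}|b_k|\le\tau_N$. Merging equal values of $\alpha_k$ and applying Proposition \ref{prop:unique} gives, for every bounded sequence $(a_k)$,
\begin{equation}\label{sep}
\sum_kb_ka_k\alpha_k^n=0\ \text{ for all }n\ge0\quad\Longrightarrow\quad\sum_{k:\,\alpha_k=\alpha}b_ka_k=0\ \text{ for all }\alpha .
\end{equation}
The same holds with $\beta$ in place of $\alpha$.

The interior equations give $\sum_kb_kK(\alpha_k,\beta_k)\alpha_k^n\beta_k^m=0$ for $n,m\ge0$. Apply \eqref{sep} for fixed $m$, and then its $\beta$-version to the terms with a given value of $\alpha_k$. As the pairs are distinct, this shows that $K(\alpha_k,\beta_k)=0$ for all $k$. The parameters thus span a subgraph of the graph in Proposition \ref{prop:graph}, and all components of this subgraph are finite paths or single points.

By \eqref{elim}, $\sum_kb_kW_{n_0}(\alpha_k,\beta_k)\alpha_k^n=0$ for $n\ge0$. By \eqref{sep}, a term that shares its $\alpha_k$ with no other term has $W_{n_0}(\alpha_k,\beta_k)=0$. Likewise, a term that shares its $\beta_k$ with no other term has $\widetilde W_{n_0}(\alpha_k,\beta_k)=0$. Only finitely many terms are of either type, and every component contains one. So there are finitely many components, each of them finite.
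\end{proof}

\begin{cor}\label{cor:iff}
Under Assumptions \ref{as}, let $q_{0,1}+q_{1,1}+q_{1,0}>0$ and suppose that $U_1$ is not rational. For every $n_0\ge1$, a product-form series on $\{n,m\ge n_0\}$ with $\tau_N=O(e^{-\omega(N)})$ exists if and only if $I(\omega)<\infty$.
\end{cor}
\begin{proof}
By Corollary \ref{cor:exist} and Theorem \ref{thm:rigid}, it suffices to exclude finite sums. For a finite sum, $\pi^{(n_0)}$ and $\pi^{(n_0+1)}$ are annihilated by a non-zero polynomial in $E$. By the third line of \eqref{rows} the same is true of $\pi^{(n_0-1)},\ldots,\pi^{(1)}$, and by the first line it is true of $\pi^{(0)}$. Then $U_1$ is rational.
\end{proof}

\begin{remark}\label{rem:real}
If all parameters are real, \eqref{sep} follows from the Weierstrass approximation theorem, with no condition on the speed. The proof of Theorem \ref{thm:rigid} then recovers the necessity of the forbidden step condition obtained in \cite{CBG}, for arbitrary boundary rates and without a separation condition.
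\end{remark}

\begin{remark}
The hypothesis on the steps cannot be dropped. The compensation series of the two-server shortest queue model is infinite and absolutely convergent, and its parameters tend to zero geometrically \cite{Adan}. Its remainder is therefore geometric for large $n_0$.
\end{remark}

\section{Expansion in eigenvectors of the matrix $\bm R$}\label{sec:R}
The terms constructed in Section \ref{sec:exist} need not satisfy the equations of the horizontal boundary, so they need not yield eigenvectors of $\bm R$. In this section we look for expansions
\begin{equation}\label{eig}
\bm\pi_n=\sum_{k\ge1}\alpha_k^{n-1}\bm p_k\ \ (n\ge1),\qquad\bm p_k\bm R=\alpha_k\bm p_k,\qquad|\alpha_k|<1,\qquad\sum_{k>N}\|\bm p_k\|_1=O(e^{-\omega(N)}),
\end{equation}
with $\bm p_k\in\ell^1$. After merging terms, we always take the $\alpha_k$ distinct and the $\bm p_k$ non-zero.

\begin{thm}\label{thm:R}
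Under Assumptions \ref{as}, suppose that there are no diagonal steps from the interior or from the horizontal axis.
\begin{itemize}
\item[i)] If $M_y<0$ and $I(\omega)<\infty$, an expansion \eqref{eig} exists.
\item[ii)] If $M_y\ge0$ or $I(\omega)=\infty$, every expansion \eqref{eig} is finite. In particular, none exists unless $U_1$ is rational.
\end{itemize}
\end{thm}

\subsection{A domain of eigenvalues}
We have $q_{\pm1,0},q_{0,\pm1}>0$, and $h_{-1,0}+h_{0,1}>0$ by irreducibility. From every phase the level below is therefore reached within unit time with probability bounded away from zero. Hence $\bm N$ and $\bm R$ are bounded on $\ell^1$, and $\bm N^{-1}=-(\bm A_0+\bm R\bm A_{-1})$. This gives the standard factorisation
\[
\bm A(\alpha):=\bm A_1+\alpha\bm A_0+\alpha^2\bm A_{-1}=(\bm R-\alpha\bm I)\bm N^{-1}(\bm I-\alpha\bm G).
\]
For $|\alpha|<1$ and $\bm p\in\ell^1$, the equations $\bm p\bm R=\alpha\bm p$ and $\bm p\bm A(\alpha)=0$ are thus equivalent, cf.\ \cite{RT}. We identify $\bm p$ with $p(y)=\sum_mp_my^m$, and from now on we evaluate $S$, $H$ and $B$ at $(1/\alpha,y)$. Then $\bm p\bm A(\alpha)$ corresponds to $\alpha\,[S\,(p(y)-p_0)+Hp_0]$, where
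\[
S=q_{0,1}y+q_{0,-1}/y-z(\alpha),\qquad z(\alpha)=q-q_{1,0}/\alpha-q_{-1,0}\alpha .
\]
The two roots of $S$ in $y$ have product $1/\gamma$, where $\gamma=q_{0,1}/q_{0,-1}$.

Suppose that $M_y<0$, that is, $\gamma<1$. For $1\le\sigma<\gamma^{-1/2}$, let $\mathcal E_\sigma$ be the ellipse $\{q_{0,1}y+q_{0,-1}/y:|y|=\sigma\}$. The point $z(\alpha)$ is inside $\mathcal E_\sigma$ exactly when both roots of $S$ have modulus larger than $\sigma$. Let
\[
\Omega=\{\alpha:\ 0<|\alpha|<1,\ z(\alpha)\text{ is inside }\mathcal E_1\}.
\]
Inside $\mathcal E_1$ we have $|q-z|>q_{1,0}+q_{-1,0}$. By Rouch\'e's theorem, $z$ maps $\Omega$ conformally onto the inside of $\mathcal E_1$. For $\alpha\in\Omega$, the function $1-H/S$ defines a vector $\bm P(\alpha)\in\ell^1$, which is holomorphic in $\alpha$ and has $P_0=1$. It satisfies $\bm P(\alpha)\bm A(\alpha)=0$, so it is an eigenvector of $\bm R$ with eigenvalue $\alpha$.

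\subsection{Construction of the expansion}
\begin{proof}[Proof of Theorem \ref{thm:R} i)]
Let $Y(\alpha)$ be the root of $S$ of smaller modulus and $Y^*(\alpha)$ the other root. The function $Y$ is holomorphic wherever $z(\alpha)$ is outside the real segment $\{t:t^2\le4q_{0,1}q_{0,-1}\}$, with $Y(0)=0$ and $Y(1)=1$.

{\bf Step 1: the zeros of $D(\alpha)=\alpha H(1/\alpha,Y(\alpha))$ in the unit disk are simple.} We have $Y(\alpha)=\int(z(\alpha)-t)^{-1}\nu(\mathrm dt)$, where $\nu$ is a positive multiple of the semicircle law on the above segment. Also $z(1)-z(\alpha)=(1-\alpha)(q_{1,0}-q_{-1,0}\alpha)/\alpha$. Therefore
\[
\frac{D(\alpha)}{1-\alpha}=h_{1,0}-h_{-1,0}\alpha+h_{0,1}\frac{\alpha(Y(\alpha)-1)}{1-\alpha}
=h_{1,0}-h_{-1,0}\alpha+h_{0,1}\int\frac{\alpha(\alpha-a)}{(\alpha-a_-)(\alpha-a_+)}\,\frac{\nu(\mathrm dt)}{z(1)-t},
\]
where $a=q_{1,0}/q_{-1,0}$ and $a_\pm$ are the solutions of $z(\alpha)=t$. Since $z(a)=z(1)>t$, we have $0<a_-<a<a_+$. The first fraction under the integral is thus equal to one plus two simple fractions with positive residues. It follows that $D(\alpha)/(1-\alpha)$ has non-zero imaginary part off the real axis and negative derivative on it. This proves the claim.

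{\bf Step 2: continuation.} Fix $1<\sigma<\min(\sigma_0,\gamma^{-1/2})$ such that the Jordan curve $\Gamma=\{\alpha\in\Omega:z(\alpha)\in\mathcal E_\sigma\}$ avoids the zeros of $D$. The inside of $\Gamma$ lies in $\Omega$. On the closed region $\Delta$ between $\Gamma$ and the unit circle we have $|Y|\le\sigma$ and $|Y^*|>1$.

By Proposition \ref{prop:exp}, $\hat{\bm\pi}(\alpha)=\sum_{n\ge1}\alpha^{-n}\bm\pi_n$ is holomorphic for $|\alpha|>1/\sigma_0$, with values in $\ell^1$. With $u(\alpha)=U_1(1/\alpha)$, Equation \eqref{funct} gives, near the unit circle,
\begin{equation}\label{cont}
\hat\pi(\alpha)(y)=u(\alpha)-\frac{Hu(\alpha)+B}{S},\qquad u(\alpha)=-\frac{\alpha B(1/\alpha,Y(\alpha))}{D(\alpha)} .
\end{equation}
The functions $\alpha H$ and $\alpha B$ are polynomial in $\alpha$ and holomorphic in $|y|<\sigma_0$. So the second formula continues $u$ to $\Delta$, with at most simple poles. In the first formula, write
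\[
\frac{Hu+B}{S}=\frac{\alpha(Hu+B)}{y-Y}\cdot\frac{y}{\alpha q_{0,1}(y-Y^*)} .
\]
The first numerator vanishes at $y=Y$. The second denominator is holomorphic in $\alpha$ and has no zero with $|y|\le1$; at $\alpha=0$ it equals $q_{1,0}$. Hence $\hat{\bm\pi}$ also continues to $\Delta$, as an $\ell^1$-valued function with finitely many poles, all simple. The identity $\hat{\bm\pi}(\alpha)(\alpha\bm I-\bm R)=\bm\pi_1$ persists under continuation, so the residue at each pole is an eigenvector of $\bm R$.

{\bf Step 3: the series.} In $\bm\pi_1=(2\pi\ii)^{-1}\oint_{|\alpha|=1}\hat{\bm\pi}\dd\alpha$, move the contour to $\Gamma$. By \eqref{cont}, $\hat{\bm\pi}=u\bm P-B/S$ on $\Gamma$, and $B/S$ is holomorphic on $\Omega$ with values in $\ell^1$. Therefore
\[
\bm\pi_1=\sum_{\alpha\in\Delta}\operatorname{Res}_\alpha\hat{\bm\pi}+\frac1{2\pi\ii}\oint_\Gamma u(\alpha)\bm P(\alpha)\dd\alpha .
\]
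Cut $\Gamma$ into finitely many arcs, each lying in a closed disk whose concentric double is contained in $\Omega$. Apply Proposition \ref{prop:sample} to $\bm P$ on each doubled disk, integrate over the arc, and order the terms as in Step 2 of the proof of Theorem \ref{thm:exist}. Together with the finitely many residues, this gives \eqref{eig} for $n=1$. Multiplying by $\bm R^{n-1}$ gives it for all $n\ge1$.
\end{proof}

\subsection{Sharpness}
\begin{proof}[Proof of Theorem \ref{thm:R} ii)]
Suppose that \eqref{eig} is infinite. For $\alpha_k\ne0$, the array $\alpha_k^np_{k,m}$ solves \eqref{rows}. For all but finitely many $k$, the roots $\beta_k,\beta_k'$ of $K(\alpha_k,\cdot)$ are distinct, and so
\[
p_{k,m}=a_k\beta_k^{m-1}+a_k'(\beta_k')^{m-1}\quad(m\ge1),\qquad\beta_k\beta_k'=\gamma .
\]
If $a_k=a_k'=0$, then $h_0(\alpha_k)=0$. If exactly one of them vanishes, then \eqref{elim} shows that $W_1$ vanishes at $(\alpha_k,\beta_k)$ or at $(\alpha_k,\beta_k')$. Hence $a_ka_k'\ne0$ outside a finite set of indices, which we call exceptional. For the other indices, summability forces $|\beta_k|,|\beta_k'|<1$. Thus $\gamma<1$, that is, $M_y<0$, and $\alpha_k\in\Omega$. Since $z$ is injective on $\Omega$ and either root determines $z(\alpha_k)$, all these $\beta_k$ and $\beta_k'$ are distinct.

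Now let $E$ act on the index $m$. Choose a non-zero polynomial $L$, divisible by $\beta^2-\gamma$, such that $L(E)$ annihilates $(p_{k,m})_{m\ge1}$ for all exceptional $k$. This is possible because these sequences satisfy linear recurrences, or vanish if $\alpha_k=0$. Apply $L(E)$ to the vertical counterpart of \eqref{elim}, which links $\bm\pi_1$ and $\bm\pi_2$. We obtain
\[
\sum_k\Big(a_kL(\beta_k)\widetilde W_1(\alpha_k,\beta_k)\beta_k^m+a_k'L(\beta_k')\widetilde W_1(\alpha_k,\beta_k')(\beta_k')^m\Big)=0,\qquad m\ge0,
\]
where the sum runs over the non-exceptional indices. We have $a_k(\beta_k^2-\gamma)=\beta_k(p_{k,2}-\beta_k'p_{k,1})$, and likewise for $a_k'$, so the coefficients are $O(\|\bm p_k\|_1)$. If $I(\omega)=\infty$, Proposition \ref{prop:unique}, applied with $\omega(\lfloor N/2\rfloor)$, gives $L(\beta_k)\widetilde W_1(\alpha_k,\beta_k)=0$ for infinitely many points of the curve $K=0$. This is impossible. An infinite expansion therefore requires both $M_y<0$ and $I(\omega)<\infty$.
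\end{proof}

\section{Examples: fork-join, coupled processors and the shortest queue}\label{sec:ex}
In the symmetric fork-join model, a Poisson stream of rate $\rho<1$ brings one job to each of two exponential servers of rate $1$. The interior steps are to the North-East, West and South. Flatto and Hahn \cite{FH} show that
\[
\sum_{n\ge0}\pi_{n,0}x^n=\frac{(1-\rho)^{3/2}}{\sqrt{1-\rho x}},
\]
which is not rational. By Corollary \ref{cor:iff}, this model has a product-form series with remainder $O(e^{-N/\log^aN})$ if and only if $a>1$. By Remark \ref{rem:real}, it has none with real parameters.

The coupled processors model \cite{FI} has no diagonal steps. If it is stable and has non-zero drift, at least one queue has negative drift while both are busy. Take that queue as the phase. By Theorem \ref{thm:R}, $\bm\pi_1$ is then an absolutely convergent sum of eigenvectors of $\bm R$, although the walk moves to the North and to the East.

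Finally, consider $d\ge2$ exponential servers of rate $1$, with Poisson arrivals of rate $d\rho$, $0<\rho<1$, that join a shortest queue. Let $Q_1\le\cdots\le Q_d$ be the ordered queue lengths, and put $n=(Q_1,Q_2-Q_1,\ldots,Q_d-Q_{d-1})$. This is a nearest neighbour walk. Its interior steps are $e_1-e_2$ at rate $d\rho$, and $-e_d$ and $e_{i+1}-e_i$, $i<d$, at rate $1$. Every coordinate can increase, and the second has drift $-d\rho$. For $1<\sigma<1/\rho$, the generator applied to $f=\sum_i\sigma^{Q_i}$ is at most
\[
-(\sigma-1)(\sigma^{-1}-\rho)f+d .
\]
So the chain is ergodic and $Q_d=n_1+\cdots+n_d$ has an exponential moment. Theorem \ref{thm:exist} yields a product-form series on $\{n\ge\bm1\}$ with $\tau_{N^{d-1}}=O(e^{-N/\log^2N})$. For $d\ge3$ the arrival step has $s_1+s_3>0$, so the model violates the condition for the compensation approach in \cite{Houtum}.

\section{Conclusions and future work}\label{sec:concl}
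For ergodic non-singular nearest neighbour walks in the quadrant with non-zero drift, a series of complex product-forms always exists. The forbidden step condition becomes necessary for an infinite series once the remainder is $O(e^{-\omega(N)})$ with $I(\omega)=\infty$. For walks without diagonal steps and with negative phase drift, the eigenvector expansion of \cite{KP} has a counterpart that obeys the same threshold.

Three questions remain open. Our construction needs an exponential moment and a negative drift component, so it does not cover walks with zero drift. We have not shown that the rate in Theorem \ref{thm:exist} is optimal for $d\ge3$. It also remains to determine which walks with diagonal steps admit an expansion in summable eigenvectors of $\bm R$.

\end{document}
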